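# Refutation with fixed points in lattice-based logics: a decidability dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refutation display calculi give a syntactic decision procedure for every basic LE-logic. We ask for which signatures decidability survives the addition of least and greatest fixed points, interpreted in complete lattice expansions, and we answer the question for all finite signatures. We give a sound and complete calculus of non-wellfounded refutations and use it to prove a dichotomy. If the signature meets a simple condition, which we call tameness, validity is decidable. Otherwise it is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard. In particular, the non-distributive $\mu$-calculus with one box and one diamond is decidable, while the one with two boxes is not arithmetical. For fixed-point-free sequents written as circuits, the same condition separates polynomial time from PSPACE-hardness.

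## 1 Introduction

De Domenico, Greco, Palmigiano, Piazza and Sabatini [7] introduced refutation display calculi $\mathrm{D.LE^r}$ for basic LE-logics, the logics of lattices with normal operators. They obtained terminating tableaux, and hence decidability, uniformly in the signature.

Their analysis shows that a refutation only needs sequents without residuals. Read backwards, the rules treat such a sequent in a particular way. The rule $f_L$ adds a structural connective at the *inner* end of a structure, and $f_R$ removes one from the *outer* end. With unary connectives, a structure is therefore a queue. This does no harm in [7], where each connective is used at most once along a branch. Fixed points remove that bound, which raises the question:

> For which signatures do the invalid sequents of the LE-logic with fixed points have an effective refutation calculus?

The answer depends only on a graph with two vertices that records the order-types of the connectives. It divides signatures into *tame* and *wild* ones (Definition 2).

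**Theorem 1.** *Fix a finite LE-signature, and consider validity in its complete algebras.*

1. *If the signature is tame, validity of sequents with fixed points is decidable. Validity of fixed-point-free sequents, written as circuits, is decidable in polynomial time.*
2. *If the signature is wild, validity of sequents with fixed points is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard. Validity of fixed-point-free sequents, written as circuits, is PSPACE-hard.*

One box together with one diamond is tame. Two boxes are wild, and so are two diamonds, a fusion, or an implication. By contrast, the classical $\mu$-calculus is decidable with any finite number of boxes [16].

Lattice-based fixed point logics were studied by Conradie, Craig, Palmigiano and Zhao [3], who prove canonicity results. Ding, Manoorkar, Panettiere, Tzimoulis and Wang [8] give evaluation games and bisimulations for the language with one box and one diamond. To our knowledge, the decidability of that logic had not been settled. The closest decidability result is Santocanale's [15] for $\mu$-lattices, which is the case of the empty signature. On the negative side, linear logic with fixed points is undecidable [4], and the complexity of its infinitary systems is studied in [5,6]. Those results use multiplicative connectives. Our lower bound needs only lattice operations and two unary monotone operators, with no associativity, negation or residuals.

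Several of our tools are borrowed. The thread condition and ordinal labels come from the modal $\mu$-calculus [14,16]. The countermodel is the syntactic frame of [10], combined with approximants as in the phase semantics of [9]. The idea that a comparison between two recursive expressions can hide a queue machine appears in work on session subtyping [1].

**Structure of the paper.** Section 2 fixes notation and defines tameness. Section 3 presents the refutation calculus, and Section 4 proves it sound and complete. Sections 5 and 6 prove the two parts of Theorem 1. Section 7 lists open questions.

## 2 Preliminaries

**LE-logics with fixed points.** A signature $\mathcal L=(\mathcal F,\mathcal G)$ consists of two disjoint finite sets of connectives. Each connective $h$ has an arity $n_h$ and an order-type $\varepsilon_h\in\{1,\partial\}^{n_h}$. Formulas are given by
$$\varphi::=p\mid x\mid \textstyle\bigwedge(\overline\varphi)\mid\bigvee(\overline\varphi)\mid f(\overline\varphi)\mid g(\overline\varphi)\mid\mu x.\varphi\mid\nu x.\varphi \qquad(f\in\mathcal F,\ g\in\mathcal G).$$
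Meets and joins are finite, and $\top,\bot$ are the empty ones. In $\mu x.\varphi$ and $\nu x.\varphi$, each free occurrence of $x$ in $\varphi$ lies under an even number of $\partial$-coordinates. Sequents $\varphi\vdash\psi$ have no free variables $x$.

As in [7], a *complete $\mathcal L$-algebra* is a complete lattice with an operation for each connective. Each $f\in\mathcal F$ preserves all joins in its $1$-coordinates and turns all meets into joins in its $\partial$-coordinates. Each $g\in\mathcal G$ satisfies the dual conditions. The binders denote least and greatest fixed points. A sequent is *valid* if its inequality holds in every complete $\mathcal L$-algebra under every valuation. Without fixed points, this is derivability in the basic LE-logic [10].

We write $\le^1$ and $\le^+$ for $\le$, and $\le^\partial$ and $\le^-$ for $\ge$. Likewise $\nvdash^\partial$ is the converse of $\nvdash$. *Duality* exchanges $\mathcal F$ with $\mathcal G$, meets with joins, $\mu$ with $\nu$, and the two sides of a sequent. It preserves validity.

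**The graph of a sequent.** Given $\varphi\vdash\psi$, rename variables so that each is bound once. Take the signed generation trees $+\varphi$ and $-\psi$, in which the sign changes exactly at $\partial$-coordinates. Between each binder of $x$ and its body, insert a node $x$ with the same sign. Then redirect every edge ending in an occurrence of $x$ to this node. The resulting graph consists of two trees with back edges. We write $s(\theta)$ for the sign of a node $\theta$.

The *scope* of $x$ consists of the node $x$ and its tree descendants. The variable $x$ is *inductive* if its binder is $+\mu$ or $-\nu$. Every infinite path has a unique *dominant* variable, which it visits infinitely often and whose scope it eventually never leaves. This is the node of least depth among those visited infinitely often. The path is *inductive* if its dominant variable is.

Under a valuation, each node denotes an element of the algebra, obtained by reading its free variables as the fixed points that bind them.

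**Structures and display.** Precedent structures $\Pi$ and succedent structures $\Sigma$ are built as in [7] from the structural connectives $\hat f,\check g$ and their residuals. We omit $\hat\top$ and $\check\bot$. The *leaves* of our structures are nodes of the graph, positive in precedent position and negative in succedent position. The display postulates generate an equivalence $\equiv$ on sequents.

A $\equiv$-class can be viewed as a tree, and its members as the ways of placing the turnstile on an edge. A connective appears as $\hat f$ or $\check g$, rather than as a residual, exactly when its output edge points towards the turnstile. Two facts follow.

- **(D1)** Replacing a leaf by a structure of the same polarity commutes with $\equiv$.
- **(D2)** Let $\theta,\theta'$ be leaves. If $\hat f(\overline\Upsilon)\vdash\theta$, $\ \theta\vdash\check g(\overline\Upsilon)$ or $\theta\vdash\theta'$ is equivalent to a residual-free sequent, then it is that sequent.

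**Tame and wild signatures.** The following graph describes how connectives can be nested in a residual-free structure.

**Definition 2.** The *polarity graph* of $\mathcal L$ has vertices $+$ and $-$, and one edge for each coordinate of each connective. The edge leaves $+$ if the connective is in $\mathcal F$, and leaves $-$ if it is in $\mathcal G$. It is a loop if the coordinate has type $1$, and goes to the other vertex if the coordinate has type $\partial$.

An edge is *cyclic* if it lies on a directed cycle, loops included. The signature is *tame* if every cyclic edge belongs to a unary connective and no two cyclic edges have the same source. Otherwise it is *wild*.

If edges run in both directions between $+$ and $-$, then all edges are cyclic. Otherwise only the loops are. So, ignoring constants and up to duality, a tame signature has one of two forms.

- **(I)** $\mathcal F=\{\lhd\}$ and $\mathcal G=\{\rhd\}$, both unary and antitone.
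- **(II)** $\mathcal G$ contains at most a unary monotone $\Box$. The set $\mathcal F$ contains at most one unary monotone $\Diamond$, and its other members are antitone in every coordinate.

For example, $\{\Box,\Diamond,\lhd\}$ is tame, while $\{\Box,\Diamond,\lhd,\rhd\}$ is wild.

## 3 Refutation calculi with fixed points

The calculi of [7] apply invertible rules first and treat the remaining lattice connectives once the sequent is non-branching. With fixed points the first phase need not end. We therefore use a single rule, which blocks every possible last step of a proof at once.

A *position* is a residual-free antisequent $S=(\Pi\nvdash\Sigma)$. We write $S[\theta]$ to single out a leaf occurrence at any depth. The *challenges* to $S$, and their *answers*, are as follows.

- **(C1)** A leaf $\theta$ of the form $+\bigvee$ or $-\bigwedge$ is a challenge. Its answers are the positions $S[\theta']$, for $\theta'$ a successor of $\theta$.
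- **(C2)** Let $\theta$ be a leaf that is $+\bigwedge$, $-\bigvee$, a binder or a variable. Each successor $\theta'$ of $\theta$ gives a challenge, whose only answer is $S[\theta']$.
- **(C3)** A leaf $+f(\overline\theta)$ is a challenge with the only answer $S[\hat f(\overline\theta)]$. A leaf $-g(\overline\theta)$ is a challenge with the only answer $S[\check g(\overline\theta)]$.
- **(C4)** If $S$ is $\hat f(\overline\Upsilon)\nvdash f(\overline\theta)$, there is a challenge with answers $\Upsilon_i\nvdash^{\varepsilon_f(i)}\theta_i$ for $1\le i\le n_f$. If $S$ is $g(\overline\theta)\nvdash\check g(\overline\Upsilon)$, there is a challenge with answers $\theta_i\nvdash^{\varepsilon_g(i)}\Upsilon_i$ for $1\le i\le n_g$.
- **(C5)** If $S$ is $p\nvdash p$, there is a challenge with no answer.

The rule of the calculus is
$$\frac{(\,S_\gamma\mid \gamma\text{ a challenge to }S\,)}{S}\qquad\text{where each }S_\gamma\text{ is an answer to }\gamma.$$

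Each leaf of an answer *descends* from a leaf of $S$. It is either a copy of that leaf or, if that leaf was the one challenged, one of its successors. A *thread* is a sequence of successive descendants along a branch. After omitting the copying steps, a thread traces a path in the graph. The thread is *inductive* if this path is infinite and inductive.

**Definition 3.** A *refutation* is a possibly infinite tree built with the rule above in which no thread is inductive.

Equivalently, a refutation is a winning strategy in a game. Prover chooses challenges, Refuter chooses answers, and a player who cannot move loses. Prover wins an infinite play if it carries an inductive thread.

**Example 4.** The antisequent $\nu x.\Diamond x\nvdash\bot$ has a refutation with one branch, along which the precedents $\hat\Diamond^n x$ grow without bound. For $\mu x.\Diamond x\nvdash\bot$ the rule yields only the analogous tree, whose thread is inductive. So that antisequent has no refutation.

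## 4 Soundness and completeness of the refutation calculus

Both proofs use ordinal labels. Fix an ordinal $\kappa$. A *labelled node* $\theta^\rho$ carries a map $\rho$ that assigns an ordinal below $\kappa$ to each inductive variable whose scope contains $\theta$.

The *continuations* of $\theta^\rho$ are its successors, labelled by $\rho$, with two exceptions:

- if $\theta$ is the binder of an inductive $x$, then $x$ receives any ordinal below $\kappa$;
- if $\theta$ is an inductive variable $x$, then $\rho(x)$ is replaced by any smaller ordinal.

Labels are always tacitly restricted to the appropriate variables.

**Theorem 5 (Completeness).** *A position whose inequality fails under some valuation in a complete $\mathcal L$-algebra $\mathbb A$ has a refutation.*

*Proof.* For a monotone map $F$ on $\mathbb A$, put $\mu^\alpha F=\bigvee_{\beta<\alpha}F(\mu^\beta F)$, and define $\nu^\alpha F$ dually. Let $\lambda=|\mathbb A|^+$, so that the $\lambda$-th approximants are the fixed points, and let $\kappa=\lambda+1$.

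Evaluate $\theta^\rho$ by interpreting the variables whose scope contains $\theta$, from the outermost inwards. An inductive $x$ denotes its $\rho(x)$-th approximant, and any other variable denotes its fixed point. When all labels are $\lambda$, this gives the ordinary value of $\theta$.

We construct a tree of labelled positions whose inequalities all fail, starting with all labels equal to $\lambda$. Every challenge has a failing answer in which the challenged leaf is replaced using its continuations and the other labels are kept:

- A positive join, binder or variable has as its value the join of the values of its continuations. By the distribution laws of $\mathbb A$, the inequality fails for one of them. Negative meets, binders and variables are dual.
- The remaining cases of (C2), and (C4), follow from monotonicity.
- (C3) does not change the inequality, and (C5) cannot occur.

On a thread that stays in the scope of an inductive $x$, the label of $x$ never increases. It decreases whenever the thread leaves the node $x$. Hence no thread is inductive. ∎

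**Theorem 6 (Soundness).** *If $\varphi\nvdash\psi$ has a refutation, then $\varphi\vdash\psi$ is not valid.*

*Proof.* Let $T$ be a refutation, and take $\kappa=\omega_1$.

*Ranks.* Let $x$ be inductive, and let $o,o'$ be leaf occurrences in $T$. Write $o'<_xo$ if a thread leads from $o$ to $o'$, stays in the scope of $x$, and traverses the edge leaving $x$. An infinite descending chain would give an inductive thread. So $<_x$ is well founded, and its rank function $r_x$ takes countable values because $T$ is countable. Along a thread inside the scope of $x$, the rank never increases, and it decreases when the edge leaving $x$ is traversed.

Let $Z$ be the set of labelled positions obtained from a position of $T$ by giving each leaf occurrence $o$ a label $\rho$ with $\rho(x)\ge r_x(o)$ for all $x$ in its domain. The properties of ranks give:

$(\ast)$ Every challenge to a member of $Z$ has an answer in $Z$, in which the challenged leaf is replaced using its continuations and the other labels are kept.

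*The algebra.* Let $W$ and $U$ be the sets of all precedent and succedent structures over labelled nodes, with residuals allowed. Let $N\subseteq W\times U$ consist of the sequents that are not display-equivalent to a member of $Z$. Let $\mathbb A$ be the concept lattice of $(W,U,N)$. It has a join-dense family $([\Pi])_{\Pi\in W}$ and a meet-dense family $([\Sigma])_{\Sigma\in U}$, with $[\Pi]\le[\Sigma]$ iff $\Pi\,N\,\Sigma$. Define
$$f(\overline a)=\bigvee\{[\hat f(\overline\Upsilon)]\mid [\Upsilon_i]\le^{\varepsilon_f(i)}a_i\text{ for all }i\},$$
$$g(\overline a)=\bigwedge\{[\check g(\overline\Upsilon)]\mid a_i\le^{\varepsilon_g(i)}[\Upsilon_i]\text{ for all }i\}.$$

Suppose $\varepsilon_f(i)=1$. Since $N$ is closed under display, $f(\overline a)\le[\Sigma]$ holds iff
$$a_i\le[\check f^{\,\sharp}_i(\Upsilon_1,\dots,\Sigma,\dots,\Upsilon_{n_f})]$$
for all choices of the $\Upsilon_j$, $j\ne i$, with $[\Upsilon_j]\le^{\varepsilon_f(j)}a_j$. This condition on $a_i$ holds for a join iff it holds for every joinand. So $f$ preserves all joins in coordinate $i$. The other three kinds of coordinate are treated in the same way, and $\mathbb A$ is a complete $\mathcal L$-algebra.

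The following facts and their duals hold for labelled nodes. In (c) and (d), the $\theta_i$ are the continuations of $\theta$.

- (a) If $\theta$ is a positive join, binder or variable, then $[\theta]\le\bigvee\{[\theta']\mid\theta'\text{ a continuation of }\theta\}$.
- (b) If $\theta$ is a positive meet, then $[\theta]\le[\theta']$ for each continuation $\theta'$.
- (c) If $\theta=+f(\overline\theta)$, then $[\theta]\le[\hat f(\overline\theta)]$.
- (d) If $\theta=-f(\overline\theta)$ and $[\Upsilon_i]\le^{\varepsilon_f(i)}[\theta_i]$ for all $i$, then $[\hat f(\overline\Upsilon)]\le[\theta]$.
- (e) If $\theta=+p$ and $\theta'=-p$, then $[\theta]\le[\theta']$.

For (a), suppose $[\theta]\not\le[\Sigma]$. Then $\theta\vdash\Sigma$ is equivalent to a member of $Z$. By $(\ast)$ and (D1), $[\theta']\not\le[\Sigma]$ for some continuation $\theta'$. Meet-density gives the claim. The same argument proves (b) and (c). Facts (d) and (e) follow from $(\ast)$ and (D2).

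*The valuation.* Let the value of $p$ be the join of all $[\theta]$, for $\theta$ a labelled node $+p$. For an assignment $e$ to the variables, write $\|\theta\|_e$ for the value of the subformula at $\theta$, with $\|x\|_e=e(x)$. Call $e$ *suitable* for $\theta^\rho$ if $[y^\rho]\le^{s(y)}e(y)$ for every variable $y$ whose scope contains $\theta$. We claim that, for suitable $e$,
$$[\theta^\rho]\le^{s(\theta)}\|\theta\|_e .$$

The proof is by induction on the subformula at $\theta$. For variables the claim is the assumption. For atoms it follows from the valuation and (e). For meets and joins it follows from (a), (b) and their duals.

For $+f$, use (c), the induction hypothesis and the definition of $f$. For $-f$, the element $\|\theta\|_e$ is a join of elements $[\hat f(\overline\Upsilon)]$ with
$$[\Upsilon_i]\le^{\varepsilon_f(i)}\|\theta_i\|_e\le^{\varepsilon_f(i)}[\theta_i],$$
so (d) applies. The cases of $g$ are dual.

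Let $\theta=+\mu x.\delta$ and $m=\|\theta\|_e$. We show $[x^{\rho,\alpha}]\le m$ by a side induction on the label $\alpha$ of $x$. For $\beta<\alpha$, the side hypothesis makes $e[x\mapsto m]$ suitable for $\delta^{\rho,\beta}$. Hence
$$[\delta^{\rho,\beta}]\le\|\delta\|_{e[x\mapsto m]}=m.$$
By (a), $[x^{\rho,\alpha}]\le m$. A second use of (a) gives $[\theta^\rho]\le m$.

Let $\theta=+\nu x.\delta$ and $a=[x^\rho]$. Then $e[x\mapsto a]$ is suitable for $\delta^\rho$, so
$$a\le[\delta^\rho]\le\|\delta\|_{e[x\mapsto a]}.$$
Thus $a$ lies below the greatest fixed point, and $[\theta^\rho]\le a\le\|\theta\|_e$. Negative binders are dual. This proves the claim.

The root of $T$ belongs to $Z$, so $[\varphi]\not\le[\psi]$. Since $[\varphi]\le\|\varphi\|$ and $\|\psi\|\le[\psi]$, we get $\|\varphi\|\not\le\|\psi\|$. ∎

## 5 Decidability for tame signatures

An *order-2 pushdown system* has finitely many control states and stores a nonempty list of words. It can inspect the last letter of the last word, and append or delete a letter there. It can also duplicate or discard the last word.

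Cachat [2] proved that the winner of a parity game on the configurations of such a system is computable, when owners and priorities depend only on the control state. By taking a product with a deterministic parity automaton, this extends to every $\omega$-regular condition on the sequence of transitions.

**Theorem 7.** *For a tame signature, validity is decidable. For fixed-point-free sequents written as circuits, that is, with equal subformulas shared, it is decidable in polynomial time.*

*Proof.* We present the game of Section 3 as an order-2 pushdown game. An *end* is a leaf or a structural constant. In both forms (I) and (II), the number of ends in a position is bounded in terms of the signature. We keep them in the control state.

Call a position *frozen* if neither side is a leaf. Then (C4) and (C5) are unavailable and all answers are frozen. From a frozen position onwards, only the list of leaves matters, so the store is no longer needed.

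In form (I), an unfrozen position has a leaf on one side. The other side is an alternating string of $\hat\lhd$ and $\check\rhd$ applied to an end. The side determines the first symbol, so one counter suffices.

In form (II), an unfrozen position has one of three shapes, where $\theta$ is a leaf and $\ell,\ell_i$ are ends:
$$\text{(i) }\ \hat\Diamond^n\ell\nvdash\theta,\qquad
\text{(ii) }\ \hat\Diamond^n\hat h(\check\Box^{m_1}\ell_1,\dots,\check\Box^{m_k}\ell_k)\nvdash\theta,\qquad
\text{(iii) }\ \theta\nvdash\check\Box^m\ell .$$
The shape and $h$ are kept in the control. Apart from changing ends and freezing, the moves are these.

- In (i), $n$ may increase or decrease by one, or the position becomes (ii) with all $m_i=0$.
- In (ii), $n$ may decrease by one, or some $m_i$ may increase by one. If $n=0$, challenge (C4) for $h$ leads to (iii) with $m=m_i$ for some $i$.
- In (iii), $m$ may increase or decrease by one.
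- Shapes (i) and (iii) overlap only when both sides are leaves.

The point is that the $m_i$ are not read until $n$ has been used up. We represent (i) by the list $[\#0]\,[\#\Diamond^n]$, and (ii) by
$$[\#0]\ [\#\Diamond^{n_1}i_1]\cdots[\#\Diamond^{n_r}i_r]\ [\#\Diamond^n],$$
where $m_i$ is the number of words ending in the letter $i\geq 1$. Changes to $n$ are made in the last word. To increase $m_i$, append $i$, duplicate the last word, and delete the last letter of the copy.

To enter (iii), record the chosen $i$ in the control and discard the last word. Then keep discarding until the last letter is $i$ or $0$. Now $m$ is the number of words ending in $i$, and $m=0$ iff the last letter is $0$. To decrease $m$, repeat this discarding procedure. To increase $m$, duplicate the last word and overwrite its last letter with $i$. Switching between (i) and (iii) when both sides are leaves amounts to adding or removing $[\#]$, with $i=1$ on entering (iii). All these auxiliary computations terminate.

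The transitions determine which leaves descend from which, and which edges of the graph are traversed. So a Büchi automaton can guess a thread and an inductive variable and check that the variable is dominant. The winning condition is therefore $\omega$-regular. Cachat's theorem decides whether a refutation exists, and Theorems 5 and 6 give the first statement.

Without fixed points all plays are finite, and the winner from a position does not depend on which occurrences of the subformulas are its leaves. A position consists of boundedly many signed subformulas and boundedly many counters. Each counter is at most the depth of the circuit. There are thus polynomially many positions, and backward induction gives the second statement. ∎

## 6 Undecidability for wild signatures

Fix a wild signature. We show that refutations can simulate games on a queue.

**Two letters.** By duality, we may assume that the failure of tameness is witnessed at the vertex $+$. A simple cycle starting at $+$ determines a term $D(x)$: compose its one or two connectives along the indicated coordinates. We call these coordinates the *spine*, and fill all other coordinates with fresh, pairwise distinct *side atoms*. We choose two such terms $D_0,D_1$ as follows.

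- Suppose a cyclic edge leaving $+$ belongs to a connective of arity at least two. Use one cycle starting with that edge twice, with disjoint sets of side atoms.
- Otherwise, use cycles starting with two different cyclic edges leaving $+$. The outermost connectives of $D_0$ and $D_1$ are then different.

For $w=w_1\cdots w_k\in\{0,1\}^*$, put $D_w(x)=D_{w_1}(\cdots D_{w_k}(x)\cdots)$, and let $\hat D_w$ be the corresponding structure.

Challenges (C3) turn $\hat D_w(D_u(\theta))$ into $\hat D_{wu}(\theta)$. We call this *writing* $u$. Challenges (C4) lead from $\hat D_{aw}(\theta)\nvdash D_a(\theta')$ along the spine to $\hat D_w(\theta)\nvdash\theta'$, and all their other answers have the form $r\nvdash r$. We call this *reading* $a$. If the two leading letters differ, then either (C4) is unavailable or it has an answer $r\nvdash r'$ with distinct side atoms.

Make $\mathbf 2=\{0,1\}$ into a complete $\mathcal L$-algebra by setting
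$$f(\overline a)=\bigwedge_ia_i^{\varepsilon_f(i)},\qquad g(\overline a)=\bigvee_ia_i^{\varepsilon_g(i)},$$
where $a^1=a$ and $a^\partial=1-a$. Give each side atom the value that is neutral in its coordinate. Then each spine connective acts as the identity or as negation, and $D_0,D_1$ act as the identity. In particular, the formula
$$p^*:=\mu z.\,p\vee D_0(z)\vee D_1(z)$$
has the same value as $p$ in $\mathbf 2$.

**Queue games.** A *queue game* is a finite directed multigraph without loops, with an initial vertex. Each vertex belongs to Eve or Adam and has a priority in $\mathbb N$. Each edge $t$ carries two words $u_t,v_t\in\{0,1\}^*$.

The owners of the vertices choose the edges of a maximal path $t_1t_2\cdots$. The path is *legal* if $v_{t_1}\cdots v_{t_k}$ is a prefix of $u_{t_1}\cdots u_{t_k}$ for every $k$. Eve wins if the path is legal and either it is finite or the greatest priority occurring infinitely often is even. This condition is Borel, so the game is determined [13].

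Take fresh atoms $a_t,b_t$ for each edge $t$, and $c_n$ for each terminal vertex $n$. The *atoms of $n$* are the $a_t,b_t$ with $t$ leaving $n$, or $c_n$ if $n$ is terminal. For each edge $t:n\to m$, consider the equations
$$A_t=a_t\wedge B_t,\qquad B_t=b_t\vee D_{u_t}(L_m),$$
$$A'_t=a_t^*\wedge B'_t,\qquad B'_t=b_t^*\vee D_{v_t}(R_m).$$
For non-terminal $n$, with $t$ ranging over the edges leaving $n$, put
$$L_n=\begin{cases}\bigwedge_tA_t&\text{if $n$ belongs to Eve,}\\ \bigvee_tA_t&\text{if $n$ belongs to Adam,}\end{cases}\qquad R_n=\bigvee_tA'_t.$$
For terminal $n$, put $L_n=c_n$ and $R_n=c_n^*$.

We turn these equations into formulas by the usual unravelling. Order the vertices linearly by $\prec$, compatibly with the priorities. For a set $\Gamma$ of vertices, let $L_n^\Gamma=x_n$ if $n\in\Gamma$. Otherwise $L^\Gamma_n$ binds $x_n$ over the right-hand side for $L_n$, with each $L_m$ replaced by $L_m^{\Gamma'}$, where
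$$\Gamma'=\{n\}\cup\{k\in\Gamma\mid k\succ n\}.$$
The binder is $\mu$ if the priority of $n$ is even, and $\nu$ if it is odd. The recursion ends because $\Gamma$, read as a binary number, increases. Define $R_n^\Gamma$ likewise, using only $\mu$. Let $S_Q$ be the sequent $L^\varnothing_{n_0}\vdash R^\varnothing_{n_0}$, where $n_0$ is the initial vertex of the game $Q$.

Passing a binder for a vertex $k\succ n$ removes $n$ from $\Gamma$. A path that does so cannot return to the earlier copy of $x_n$ without leaving its scope. So the dominant variable of an infinite path on the left belongs to the greatest vertex visited infinitely often. Hence *a path on the left is inductive iff it satisfies Eve's parity condition*. No path on the right is inductive.

We write $L_n,A_t,\dots$ for any of their copies. The values of the copies satisfy the equations above.

**Lemma 8.** *Eve wins $Q$ iff $S_Q$ is valid.*

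*Proof.* **Suppose Eve has a winning strategy.** Assume that $S_Q$ has a refutation. No position $\hat D_w(p)\nvdash p^*$ occurs in it: unfolding $p^*$ and reading $w$ would lead to some $q\nvdash q$.

We follow a branch through positions $\hat D_w(L_n)\nvdash R_n$. Here $w$ is the unread part of what has been written along a path that follows Eve's strategy. By the previous observation, $n$ is not terminal.

If $n$ belongs to Eve, select the conjunct $A_t$ prescribed by her strategy. If it belongs to Adam, challenge the join, and let $A_t$ be the answer. In both cases $v_t$ is a prefix of $wu_t$, since her strategy is winning.

Select $A'_t$ on the right and challenge it. The answer cannot be $a_t^*$, because we could then select $a_t$ on the left. So it is $B'_t$. Select $B_t$ on the left and challenge it. The answer cannot be $b_t$, because we could then select $b_t^*$ on the right. So it is $D_{u_t}(L_m)$. Now write $u_t$, select $D_{v_t}(R_m)$, and read $v_t$. This restores the invariant.

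The resulting branch is infinite, and its left thread follows a play won by Eve. That thread is inductive, a contradiction. By Theorem 5, $S_Q$ is valid.

**Suppose Adam has a winning strategy $\sigma$.** We build a refutation by answering challenges as follows.

- At a join $L_n$, follow $\sigma$.
- At $B_t$, choose $D_{u_t}(L_m)$. At $A'_t$, choose $B'_t$.
- In (C4), follow the spine, unless there is an answer $r\nvdash r'$ with distinct side atoms. In that case choose it. It has no challenges.

Apart from side atoms, each position has two leaves, one from each formula. We record their progress by a pair of *stages*. The stage $L_m$ includes the nodes of the preceding $D_{u_t}$, the binder and the variable. The stage $R_m$ is understood in the same way.

The table lists every change of stage allowed by our answers. In it, $t:n\to m$, the edge $s\ne t$ leaves $n$, and $t'$ leaves $m$.

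| pair | good next pairs | bad next pairs |
|---|---|---|
| $(L_n,R_n)$ | $(A_t,R_n)$, $(L_n,A'_t)$ | none |
| $(A_t,R_n)$ | $(A_t,A'_t)$ | $(a_t,R_n)$, $(B_t,R_n)$, $(A_t,A'_s)$ |
| $(L_n,A'_t)$ | $(A_t,A'_t)$, $(L_n,B'_t)$ | $(A_s,A'_t)$ |
| $(A_t,A'_t)$ | $(A_t,B'_t)$ | $(a_t,A'_t)$, $(B_t,A'_t)$ |
| $(L_n,B'_t)$ | $(A_t,B'_t)$ | $(A_s,B'_t)$, $(L_n,R_m)$, $(L_n,b^*_t)$ |
| $(A_t,B'_t)$ | $(B_t,B'_t)$ | $(a_t,B'_t)$, $(A_t,R_m)$, $(A_t,b^*_t)$ |
| $(B_t,B'_t)$ | $(L_m,B'_t)$ | $(B_t,R_m)$, $(B_t,b^*_t)$ |
| $(L_m,B'_t)$ | $(A_{t'},B'_t)$, $(L_m,R_m)$ | $(L_m,b^*_t)$ |
| $(A_{t'},B'_t)$ | $(A_{t'},R_m)$ | $(a_{t'},B'_t)$, $(B_{t'},B'_t)$, $(A_{t'},b^*_t)$ |

*Every position with a bad pair fails in $\mathbf 2$.* Only spine connectives separate the two stages from the turnstile. The left stage is positive and the right stage is negative. So it suffices to give the left stage the value $1$ and the right stage the value $0$. The side atoms keep their neutral values.

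If the right stage is $b_t^*$, set $b_t=0$ and give all other atoms of vertices the value $1$. As $m\neq n$, we get $L_m=1$, and hence each of the listed left stages is $1$.

Otherwise, give the value $1$ exactly to the following atoms of vertices, according to the left stage:
$$a_e:\ \{a_e\},\qquad B_e:\ \{b_e\},\qquad A_e:\ \{a_e,b_e\},\qquad L_n:\ \text{the atoms of }n.$$
The left stage is then $1$. These atoms belong to a single vertex, and there are no loops. So for every edge $d$ we have $A'_d=1$ only if $a_d=b_d=1$. Consequently a non-terminal $R_k$ is $1$ only if this happens for some $d$ leaving $k$. Also $B'_t=1$ only if $b_t=1$ or $R_m=1$. For each remaining bad pair in the table, it follows that the right stage is $0$.

Whenever a bad pair is reached, we continue with a refutation supplied by Theorem 5. It remains to examine the branches on which all pairs are good.

By the table, both leaves pass through the same edges $t_1,t_2,\dots$, and this path follows $\sigma$. The left leaf reaches $B_{t_{k+1}}$ only after the right leaf has reached $B'_{t_{k+1}}$. So if the right leaf finishes reading $v_{t_1}\cdots v_{t_k}$, it does so before anything beyond $u_{t_1}\cdots u_{t_k}$ has been written. The path is then legal up to $t_k$.

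In particular, the right leaf never reaches the formula $c_n^*$ of a terminal vertex, since that would give a finite play won by Eve. Hence (C5) never arises, and every challenge is answered.

If the left thread traces an infinite path, then $t_1t_2\cdots$ is an infinite legal play following $\sigma$. It violates Eve's parity condition, so the thread is not inductive. No other thread can be inductive. We have built a refutation, and $S_Q$ is invalid by Theorem 6. ∎

**Theorem 9.** *For a wild signature, validity is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard under many-one reductions. For fixed-point-free sequents written as circuits, it is PSPACE-hard.*

*Proof.* It is $\Sigma^1_1$-complete to decide whether a nondeterministic Turing machine, started on blank tape, has a computation visiting a given state infinitely often [11].

A queue game simulates such a machine in the standard way. The queue holds a binary code of the configuration with an end marker. One machine step is carried out by reading the code from the front and writing its update at the back. To read a bit, Eve chooses between an edge that reads $0$ and an edge that reads $1$. Exactly one of them is legal. Halting computations enter an idle cycle, and loops are subdivided. Mark the vertices that record a visit to the given state.

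First give the machine's choices to Eve, with priority $2$ on marked vertices and $1$ elsewhere. She wins iff a recurring computation exists. Next give them to Adam, with priority $1$ on marked vertices and $0$ elsewhere. She then wins iff none exists. Lemma 8 gives both lower bounds.

If $Q$ is acyclic, the equations define $L_n$ and $R_n$ without binders. Let $\ell$ be the total length of the words $u_t$, and replace $p^*$ by $p^{(\ell)}$, where
$$p^{(0)}=p,\qquad p^{(j+1)}=p\vee D_0(p^{(j)})\vee D_1(p^{(j)}).$$
This formula also has the value of $p$ in $\mathbf 2$. Moreover, $\hat D_w(p)\nvdash p^{(\ell)}$ has no refutation when $|w|\le\ell$. So the proof of Lemma 8 applies unchanged, and the circuit for $S_Q$ is computable in polynomial time.

Finally, take a quantified Boolean formula in prenex conjunctive normal form. The players write the values of their variables in order, with Eve playing the existential ones. Adam chooses a clause, and Eve chooses a literal in it, say on the $j$-th variable. She reads $j-1$ bits of her choice, then the bit that makes the literal true, and arrives at a terminal vertex. This acyclic game has polynomial size, and Eve wins it iff the formula is true. ∎

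Theorems 7 and 9 prove Theorem 1. They also answer the question of the introduction.

**Corollary 10.** *For a finite signature, the following are equivalent for sequents with fixed points: the signature is tame; the invalid sequents are recursively enumerable; the valid sequents are recursively enumerable. For a wild signature the finite model property fails, and there is no sound and complete proof calculus or refutation calculus with finite, effectively checkable derivations.*

*Proof.* A $\Sigma^1_1$-hard set is not arithmetical, and neither is its complement. Finite countermodels and finite, effectively checkable derivations can be enumerated. ∎

The last statement applies in particular to cyclic derivations with a decidable correctness condition.

## 7 Conclusions

The nesting of residual-free structures determines whether a basic LE-logic stays decidable when fixed points are added. In tame signatures the structures amount to counters, used in a restricted order. In wild signatures they can hold a queue, and the lattice connectives force the two sides of a sequent to operate it in step.

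We have not determined the exact complexity on either side of the dichotomy. It is also open whether the usual induction rules for $\mu$ and $\nu$ are complete for every tame signature. By Corollary 10, they are incomplete for every wild one. Finally, our reduction places fixed points around alternations of meets and joins. It therefore leaves open the fragment whose only fixed point is a common knowledge operator, as in [12].

## References

1. M. Bravetti, M. Carbone, G. Zavattaro. Undecidability of asynchronous session subtyping. *Information and Computation* 256, 2017.
2. T. Cachat. Higher order pushdown automata, the Caucal hierarchy of graphs and parity games. *ICALP*, 2003.
3. W. Conradie, A. Craig, A. Palmigiano, Z. Zhao. Constructive canonicity for lattice-based fixed point logics. arXiv:1603.06547.
4. A. Das, A. De, A. Saurin. Decision problems for linear logic with least and greatest fixed points. *FSCD*, 2022.
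5. A. Das, A. De, A. Saurin. Comparing infinitary systems for linear logic with fixed points. *FSTTCS*, 2023.
6. A. Das, T. Pshenitsyn. Wider systems for linear logic with fixed points: proof theory and complexity. arXiv:2602.10280.
7. A. De Domenico, G. Greco, A. Palmigiano, M. Piazza, A. Sabatini. Refutation calculi for lattice-based logics: from display to tableaux. arXiv:2605.24717.
8. Y. Ding, K. Manoorkar, M. Panettiere, A. Tzimoulis, R. Wang. Game semantics for lattice-based modal $\mu$-calculus. arXiv:2310.13944.
9. A. De, F. Jafarrahmani, A. Saurin. Phase semantics for linear logic with least and greatest fixed points. *FSTTCS*, 2022.
10. G. Greco, P. Jipsen, F. Liang, A. Palmigiano, A. Tzimoulis. Algebraic proof theory for LE-logics. *ACM Transactions on Computational Logic* 25, 2024.
11. D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM* 33, 1986.
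12. W. Conradie, S. Frittella, A. Palmigiano, M. Piazzai, A. Tzimoulis, N. Wijnberg. Toward an epistemic-logical theory of categorization. *TARK*, 2017.
13. D. A. Martin. Borel determinacy. *Annals of Mathematics* 102, 1975.
14. D. Niwiński, I. Walukiewicz. Games for the $\mu$-calculus. *Theoretical Computer Science* 163, 1996.
15. L. Santocanale. Free $\mu$-lattices. *Journal of Pure and Applied Algebra* 168, 2002.
16. R. S. Streett, E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. *Information and Computation* 81, 1989.
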